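\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{thm}{section}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}

\title{Stability of Jackson's product form in total variation, uniformly in heavy traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}
We bound the total variation distance between the equilibrium queue lengths of an open network of multi-server queues and Jackson's product form. The bound is linear in an exponentially weighted measure of how far the service and interarrival times are from being memoryless. Its constant depends on the routing, the arrival rates, the numbers of servers, the weight and a positive lower bound on the loads. It does not depend on how close any load is to one. For NBUE times whose squared coefficients of variation are within $\eta$ of one, the error is $O(\eta^\gamma)$ for every $\gamma<1$. Under a two-sided failure rate constraint we obtain a linear bound. The main tool is a load-independent $L^2$ bound on second differences of solutions of the Stein equation of a Jackson network with arbitrary routing.

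\section{Introduction and main result}\label{sec:intro}

By Jackson's theorem \cite{j57}, an open network with Poisson arrivals and exponential service times has independent queue lengths in equilibrium, and these are geometric at single-server stations. The formula is routinely used for systems whose times are only roughly exponential. We study the resulting error in the total variation distance
$$
d_{TV}(\mathcal L(W),\pi)=\sup_E|\Pp(W\in E)-\pi(E)|\,.
$$

For one queue there is a simple answer. Write $v(S)=\mbox{Var}(S)/(\E S)^2$. Daly \cite[Corollary 1.2]{d16}, using a failure rate formula of Ross \cite{r06}, considers an M/G/1 queue with load $\rho$ whose service time $S$ is new better than used in expectation (NBUE). He shows that the number $W$ of customers satisfies
\begin{equation}\label{eq:daly}
d_{TV}(\mathcal L(W),\mbox{Geom}(1-\rho))\leq\tfrac12\rho^2(1-v(S))\,.
\end{equation}
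See \cite{dl} for later work on the underlying geometric approximation. The bound (\ref{eq:daly}) contains no negative power of $1-\rho$, although the relaxation time of the queue grows like $(1-\rho)^{-2}$. We will show that this uniformity in heavy traffic holds for the joint distribution of all the queue lengths in any open network.

Earlier results for non-exponential systems are of a different kind. Van Dijk \cite{vd95} and van Dijk and Miyazawa \cite{vdm04} give perturbation bounds by Markov reward methods, worked out for a tandem system and for single stations. Gamarnik and Zeevi \cite{gz06} prove weak convergence of scaled equilibrium queue lengths to the stationary law of a reflected Brownian motion. Dai, Glynn and Xu \cite{dgx} obtain independent exponential limits when the loads approach one at widely separated rates. These limit theorems allow times far from exponential, but each concerns one asymptotic regime and gives no error bound. Braverman and Scully \cite{bs} develop Stein's method for queues with general times, and identify the lack of multidimensional Stein factors as an obstacle even for two queues in tandem. We know of no earlier total variation bound for general networks that is uniform in heavy traffic.

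After the main theorem we give the network counterpart of (\ref{eq:daly}). Section \ref{sec:app} treats failure rate constraints and gives a lower bound. The proof occupies Section \ref{sec:proof}, and Section \ref{sec:further} records a $\chi^2$ bound and the limitations of our results.

Our network has stations $1,\ldots,J$. Station $k$ has $s_k$ identical servers, unlimited waiting room and first-come-first-served discipline. Its service times are i.i.d.\ with mean $1/\mu_k$, and it receives a renewal stream of external arrivals of rate $\alpha_k\geq0$. A customer leaving $k$ joins $l$ with probability $p_{kl}$, and leaves the network with probability $p_{k0}=1-\sum_{l=1}^Jp_{kl}$. All times are strictly positive, and all times and routing decisions are independent. We assume that $P=(p_{kl})_{k,l=1}^J$ has spectral radius less than one, and that the solution of $\lambda=\alpha+P^\top\lambda$ has positive entries. The loads are $\rho_k=\lambda_k/(s_k\mu_k)<1$. Jackson's product form on $\mathbb Z_+^J$ is
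$$
\pi(q)=\prod_{k=1}^J\pi_k(q_k)\,,\qquad \pi_k(n)\propto\prod_{m=1}^n\frac{\lambda_k}{\mu_k(m\wedge s_k)}\,.
$$

Let $Q(t)$ be the vector of numbers of customers at the stations at time $t$. We say that the network has equilibrium vector $W$ if
$$
\lim_{T\to\infty}\frac1T\int_0^T\Pp(Q(t)=q)\,dt=\Pp(W=q)
$$
for all $q$ and all initial states, and we assume this throughout. It holds, for example, for single-server networks with unbounded, spread-out interarrival times \cite{dai95}.

For a positive random variable $S$ with finite mean, let $S^e$ have density $\Pp(S>t)/\E S$. When $\Pp(S>t)>0$, let
$$
m_S(t)=\E[S-t\mid S>t]\,,\qquad \phi_S(t)=\frac{m_S(t)}{\E S}-1\,.
$$
Thus $\phi_S$ is the relative deviation of the mean residual life from its initial value. For $\theta\geq0$ define
\begin{equation}\label{eq:Delta}
\Delta_\theta(S)=\E\left[|\phi_S(S^e)|e^{\theta S^e/\E S}\right]
=\frac1{\E S}\int_0^\infty e^{\theta t/\E S}\left|\Pp(S^e>t)-\Pp(S>t)\right|dt\,.
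\end{equation}
This quantity is scale invariant, and vanishes exactly when $S$ is exponential. It is a weighted form of the distance between $S$ and $S^e$ used in exponential approximation \cite{pr11}.

\begin{thm}\label{thm:main}
Fix $P$, $\alpha$, $s_1,\ldots,s_J$, $\rho_0\in(0,1)$ and $\theta>0$. There are constants $C,c>0$, depending only on these, with the following property. Consider any network as above with $\rho_1,\ldots,\rho_J\in[\rho_0,1)$ and equilibrium vector $W$. Let $\Delta$ be the maximum of $\Delta_\theta(S)$ over its service and interarrival times $S$. Then
\begin{equation}\label{eq:main}
d_{TV}(\mathcal L(W),\pi)\leq C\Delta\,.
\end{equation}
If $\Delta\leq c$, then moreover
\begin{equation}\label{eq:main2}
\sum_{q}\exp\Big(c\sum_k(1-\rho_k)q_k\Big)\left|\Pp(W=q)-\pi(q)\right|\leq C\Delta\,.
\end{equation}
\end{thm}

No relation among the numbers $1-\rho_k$ is required, and the times need not have densities. When $\Delta\leq c$, (\ref{eq:main2}) also controls moments on their natural scale. For example, for $k\neq l$,
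$$
\Big|\E W_k-\sum_nn\pi_k(n)\Big|\leq\frac{C\Delta}{1-\rho_k}\,,\qquad
|\mbox{Cov}(W_k,W_l)|\leq\frac{C\Delta}{(1-\rho_k)(1-\rho_l)}\,.
$$
Here and below, $C$ and $c$ are positive constants which may change from line to line. They may depend on $P$, $\alpha$, the $s_k$, $\rho_0$, $\theta$ and any auxiliary parameters being held fixed. They never depend otherwise on the loads or the distributions.

\subsection{Application to networks with NBUE times}

Recall that $S$ is NBUE if $\phi_S\leq0$, and new worse than used in expectation (NWUE) if $\phi_S\geq0$. In either case
$$
\E|\phi_S(S^e)|=\left|\frac{\E S^e}{\E S}-1\right|=\tfrac12|1-v(S)|\,.
$$
The failure rate of $S^e$ is $1/m_S$. So if $m_S\leq K\E S$ for some $K\geq1$, then $|\phi_S|\leq K$ and
\begin{equation}\label{eq:expmom}
\E\exp\left(\frac{S^e}{2K\E S}\right)\leq2\,.
\end{equation}
Given $\gamma\in(0,1)$, take $\theta=(1-\gamma)/(2K)$. H\"older's inequality gives
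$$
\Delta_\theta(S)\leq(2K)^{1-\gamma}\left(\E|\phi_S(S^e)|\right)^\gamma.
$$
Since NBUE times satisfy $m_S\leq\E S$, Theorem \ref{thm:main} yields the following.

\begin{cor}\label{cor:nbue}
Fix $\gamma\in(0,1)$ and $K\geq1$. Suppose that all loads lie in $[\rho_0,1)$, and that each service and interarrival time $S$ is either NBUE, or NWUE with $m_S\leq K\E S$. Then
$$
d_{TV}(\mathcal L(W),\pi)\leq C\max_S|1-v(S)|^\gamma\,.
$$
\end{cor}

As in (\ref{eq:daly}), the error is controlled by the first two moments of the times.

\section{Linear bounds and their sharpness}\label{sec:app}

\subsection{Approximation under a failure rate constraint}

If $|\phi_S|\leq\eta\leq1$, then (\ref{eq:expmom}) with $K=2$ gives $\Delta_{1/4}(S)\leq2\eta$. This proves the next result, the case $\eta>1$ being trivial.

\begin{cor}\label{cor:fr}
Suppose that all loads lie in $[\rho_0,1)$, and that $|\phi_S|\leq\eta$ for each service and interarrival time $S$. Then $d_{TV}(\mathcal L(W),\pi)\leq C\eta$.
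\end{cor}

The hypothesis holds if each $S$ has a density whose failure rate lies between $\delta_S$ and $(1+\eta)\delta_S$ for some $\delta_S>0$, since $1/m_S$ then lies in the same interval. It also holds for gamma times, with $\eta=\max_S|1-v(S)|$. Indeed, for a gamma variable $m_S(t)$ moves monotonically from $\E S$ to $v(S)\E S$ as $t$ increases.

\subsection{A lower bound}

\begin{prop}\label{prop:lower}
Consider a single-server network whose times are all NBUE, and whose interarrival times are unbounded and spread out. Vary the loads by rescaling the service times. Then
$$
\sup_{\rho\in[\rho_0,1)^J}d_{TV}(\mathcal L(W),\pi)\geq c\max_S(1-v(S))\,.
$$
\end{prop}

\begin{proof}
Let $\mu_k=\lambda_k+r^k$ with $r\downarrow0$. The network is positive Harris recurrent \cite{dai95}, and NBUE times have moments of all orders. Under these conditions, Theorem 3.1 of \cite{dgx} states that $(1-\rho_k)W_k$ converges weakly to an exponential variable with mean $d_k$. By (3.9) and (3.10) there, $d_k$ is an affine function of the numbers $v(S)$, with nonnegative coefficients depending only on $P$ and $\alpha$. The coefficients of the service time at $k$, and of the interarrival time at $k$ if $\alpha_k>0$, are strictly positive.

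The exponential case shows that $d_k=1$ when every $v(S)$ is one. Hence $1-d_k\geq c\max_S(1-v(S))$ for some $k$. The event $\{q:(1-\rho_k)q_k>1\}$ now gives
$$
\liminf_{r\downarrow0}d_{TV}(\mathcal L(W),\pi)\geq e^{-1}-e^{-1/d_k}\geq\frac{1-d_k}{2e}\,,
$$
as required.
\end{proof}

So Corollary \ref{cor:nbue} fails for every $\gamma>1$. For any single-server network with gamma times of shape at least one, the worst error over $\rho\in[\rho_0,1)^J$ is of exact order $\max_S(1-v(S))$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We use the generator approach to Stein's method \cite{b88}, treating the network as a perturbation of its exponential counterpart in the spirit of \cite{bx99,bcx07}. We first show that the exponential generator controls all second differences in $L^2$, whatever the loads. We then show that the perturbation consists of differences of order at least two, with small coefficients.

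Let $e_1,\ldots,e_J$ be the unit vectors, $|\cdot|$ the $\ell^1$ norm, and $I(\cdot)$ an indicator. For $g:\mathbb Z_+^J\to\mathbb R$ write
$$
\nabla_kg(q)=g(q+e_k)-g(q)\,,\qquad Z_k=\nabla_k-\sum_{l=1}^Jp_{kl}\nabla_l\,,\qquad I_k(q)=I(q_k<s_k)\,.
$$
The exponential network has stationary distribution $\pi$ and generator
\begin{equation}\label{eq:gen}
Lg(q)=\sum_k\alpha_k\nabla_kg(q)-\sum_k\mu_k(q_k\wedge s_k)Z_kg(q-e_k)\,.
\end{equation}
For a positive weight $\omega$ on $\mathbb Z_+^J$, put
$$
\|g\|_\omega^2=\sum_q\omega(q)g(q)^2\,,\qquad\|\nabla^2g\|_\omega^2=\sum_{k,l}\|\nabla_k\nabla_lg\|_\omega^2\,.
$$

\subsection{A Stein factor that does not depend on the loads}

\begin{thm}\label{thm:factor}
There is a constant $C$, depending only on $P$, $\alpha$ and the $s_k$, such that for all loads in $(0,1)$, all $\beta\geq0$ and all bounded $g$,
$$
\beta\|g\|_\pi+\|\nabla^2g\|_\pi+\sum_k\|I_kZ_kg\|_\pi\leq C\|(\beta-L)g\|_\pi\,.
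$$
\end{thm}

For reversible dynamics, estimates of this type come from Bochner identities; see \cite{bcdp06}. These use a quadratic form in the gradient of $g$. We replace it by a convex function adapted to the routing. Convex sets adapted to directions of reflection go back to Dupuis and Ishii \cite{di91}. Here we need strong convexity and a Lipschitz gradient at the same time. No quadratic function has the properties below, even for two queues in tandem.

\begin{lem}\label{lem:convex}
Let $P$ be a nonnegative $J\times J$ matrix with spectral radius less than one. There is a strongly convex $\Phi:\mathbb R^J\to[0,\infty)$, homogeneous of degree two and with Lipschitz gradient, such that for each $k$
$$
\partial_k\Phi(w)=0\qquad\mbox{whenever }w_k=(Pw)_k\,.
$$
\end{lem}

\begin{proof}
We use induction on $J$. For $J=1$ take $\Phi(w)=w^2$. For $J\geq2$, let $P^{(k)}$ be $P$ with row and column $k$ deleted, and let $\Phi^{(k)}$ be the function given for $P^{(k)}$ by the induction hypothesis. Define
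$$
u^{(k)}(w)=(w_l)_{l\neq k}-w_k(I-P^{(k)})^{-1}(p_{lk})_{l\neq k}\,.
$$
Then
\begin{equation}\label{eq:elim}
\big((I-P^{(k)})u^{(k)}(w)\big)_l=w_l-(Pw)_l\,,\qquad l\neq k\,.
\end{equation}
Let $b=(I-P)^{-1}\mathbf 1$. Since $Pb=b-\mathbf 1$, we have $Pb\leq rb$ for some $r\in(0,1)$. Write $\|w\|_b=\max_k|w_k|/b_k$, and set
$$
\psi_k(w)=\frac{w_k^2}{b_k^2}+\delta\,\Phi^{(k)}(u^{(k)}(w))\,,
$$
where $\delta>0$ is so small that the second term is at most $(r-r^2)\|w\|_b^2$ for all $k$ and $w$. The linear map $w\mapsto(w_k,u^{(k)}(w))$ is invertible. Hence $\psi_k$ is strongly convex, is homogeneous of degree two, and has Lipschitz gradient.

Suppose that $w\neq0$ and $w_l=(Pw)_l$. By (\ref{eq:elim}), $\partial_l\psi_k(w)=0$ for every $k\neq l$. Also $|w_l|\leq rb_l\|w\|_b$, so
\begin{equation}\label{eq:inactive}
\psi_l(w)\leq r\|w\|_b^2\leq r\max_k\psi_k(w)\,.
\end{equation}

We combine the $\psi_k$ by a standard smoothing of the maximum. Let $U_1,\ldots,U_J$ be i.i.d., with a smooth density compactly supported in $(r,1)$. The function $M(x)=\E\max_kU_kx_k$ is smooth on $(0,\infty)^J$, and $\partial_lM(x)=0$ whenever $x_l\leq r\max_kx_k$. Put
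$$
\Phi(w)=M(\psi_1(w),\ldots,\psi_J(w))\,.
$$
The chain rule and (\ref{eq:inactive}) give $\partial_l\Phi(w)=0$ when $w\neq0$ and $w_l=(Pw)_l$. The functions $U_k\psi_k$ are strongly convex with a common modulus, and this is preserved by maxima and expectations. Finally, $\Phi$ is homogeneous of degree two. Its gradient therefore vanishes at the origin and is homogeneous of degree one. Being locally Lipschitz away from the origin, it is globally Lipschitz.
\end{proof}

Let $z_k=w_k-(Pw)_k$. The derivative $\partial_k\Phi$ vanishes at $w-z_ke_k/(1-p_{kk})$. Strong convexity and the Lipschitz property thus give
\begin{equation}\label{eq:sign}
z_k\,\partial_k\Phi(w)\geq cz_k^2\,,\qquad|\partial_k\Phi(w)|\leq C|z_k|\,.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:factor}]
Norms and inner products are those of $L^2(\pi)$, and constants in this proof do not depend on $\rho_0$. Let $h=(\beta-L)g$. Stationarity gives $\langle g,Lg\rangle\leq0$, so $\beta\|g\|\leq\|h\|$.

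Put $w_k=\nabla_kg$, $z_k=Z_kg=w_k-(Pw)_k$ and $y_k=\partial_k\Phi(w)$. These are bounded functions of $q$. Taking differences in (\ref{eq:gen}) gives
\begin{equation}\label{eq:comm}
\nabla_kh=\beta w_k-Lw_k+\mu_kI_kz_k\,.
\end{equation}
We will pair this with $y_k$ and sum over $k$.

Write $L(q,q')$ for the transition rates, and let $\nabla_0=0$. We have
\begin{equation}\label{eq:balance}
\pi(q+e_k)\,\mu_k((q_k+1)\wedge s_k)=\lambda_k\pi(q)\,.
\end{equation}
Keeping only service transitions, it follows that for bounded $f$
$$
\sum_{q\neq q'}\pi(q)L(q,q')(f(q')-f(q))^2\geq\sum_{k=1}^J\lambda_k\sum_{l=0}^Jp_{kl}\|\nabla_kf-\nabla_lf\|^2\geq\sum_k\lambda_k\|Z_kf\|^2\,,
$$
where the last step is Jensen's inequality. Since $I-P$ is invertible, the right-hand side is at least $c\sum_k\|\nabla_kf\|^2$. By strong convexity,
$$
\Phi(w(q'))-\Phi(w(q))\geq\sum_ky_k(q)(w_k(q')-w_k(q))+c\sum_k(w_k(q')-w_k(q))^2\,.
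$$
Multiply by $\pi(q)L(q,q')$ and sum over $q\neq q'$. The left-hand side sums to zero by stationarity, so
$$
-\sum_k\langle y_k,Lw_k\rangle\geq c\|\nabla^2g\|^2\,.
$$
Also $\sum_ky_kw_k=2\Phi(w)\geq0$. Together with (\ref{eq:sign}) and (\ref{eq:comm}), this gives
\begin{equation}\label{eq:energy}
\sum_k\langle y_k,\nabla_kh\rangle\geq cH^2\,,\qquad\mbox{where }H^2=\|\nabla^2g\|^2+\sum_k\mu_k\|I_kz_k\|^2\,.
\end{equation}

By (\ref{eq:balance}), the adjoint of $\nabla_k$ is $\nabla_k^*f(q)=\lambda_k^{-1}\mu_k(q_k\wedge s_k)f(q-e_k)-f(q)$. Hence $\nabla_k\nabla_k^*-\nabla_k^*\nabla_k=\lambda_k^{-1}\mu_kI_k$, and
$$
\|\nabla_k^*y_k\|^2=\|\nabla_ky_k\|^2+\lambda_k^{-1}\mu_k\|I_ky_k\|^2\leq CH^2\,.
$$
Here we used the Lipschitz property of $\partial_k\Phi$ and (\ref{eq:sign}). The left-hand side of (\ref{eq:energy}) is therefore at most $CH\|h\|$, and so $H\leq C\|h\|$. As $\mu_k\geq\lambda_k/s_k$, the theorem follows.
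\end{proof}

\subsection{Slowly varying weights}

From now on all loads lie in $[\rho_0,1)$, so all transition rates are bounded by a constant. At a moderately loaded station, one long service can move $Q$ far into the tail of $\pi$. We therefore replace $\pi$ by a weight which varies slowly in every coordinate.

\begin{lem}\label{lem:weight}
Fix $\vartheta\in(0,1)$. There are $C,c>0$ such that for every $\rho\in[\rho_0,1)^J$ there is a positive weight $\omega$ satisfying
\begin{enumerate}
\item[(i)] $\omega(q')\leq Ce^{\vartheta|q-q'|/2}\omega(q)$ for all $q,q'$;
\item[(ii)] $\pi\leq C\omega$ and $\sum_q\omega(q)\exp\left(2c\sum_k(1-\rho_k)q_k\right)\leq C$;
\item[(iii)] $\beta\|g\|_\omega+\|\nabla^2g\|_\omega\leq C\|(\beta-L)g\|_\omega$ for all bounded $g$ and all $\beta\in[0,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
We show that for each $\delta\in(0,1)$ there is $\delta'\in(0,\delta/2]$ such that the lemma holds, with constants depending on $\delta$, whenever no $1-\rho_k$ lies in $(\delta',\delta)$. This suffices. Iterating $\delta\mapsto\delta'$ from $\delta=1/2$ produces $J+1$ fixed disjoint intervals, and for any $\rho$ one of them contains no $1-\rho_k$.

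Let $F=\{k:1-\rho_k\geq\delta\}$ and $B=\{k:1-\rho_k\leq\delta'\}$. Write $q=(q_F,q_B)$ and $\pi=\pi_F\pi_B$. We use throughout the elementary bounds
\begin{equation}\label{eq:geo}
c(1-\rho_k)\rho_k^n\leq\pi_k(n)\leq C(1-\rho_k)\rho_k^n\,.
\end{equation}
We require that $-\log(1-\delta')\leq\vartheta/2$. If $F$ is empty, then $\omega=\pi$ has the stated properties by Theorem \ref{thm:factor}. Suppose that $F$ is nonempty.

\medskip\noindent\emph{Step 1: the weight.} Let $G=(I-P_{FF})^{-1}$, where $P_{FF}$ is the restriction of $P$ to $F$. For $k\in F$ put
$$
x_k(q)=\sum_{j\in F}q_jG_{jk}\,,\qquad b_k=\sum_{j\in F}G_{jk}\,,\qquad x^*=\max_{k\in F}\frac{x_k}{b_k}\,.
$$
Then $c|q_F|\leq x^*\leq|q_F|$. The traffic equations give $\lambda_k=\sum_{j\in F}(\alpha_j+\sum_{l\in B}\lambda_lp_{lj})G_{jk}$. So, if $q_k\geq s_k$,
$$
Lx_k=\sum_{j\in F}\Big(\alpha_j+\sum_{l\in B}\mu_l(q_l\wedge s_l)p_{lj}\Big)G_{jk}-\mu_ks_k
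\leq\frac{\lambda_k}{1-\delta'}-\frac{\lambda_k}{1-\delta}\leq-\frac{\lambda_k\delta}2\,.
$$
If $q_k<s_k$, the identities $x_k=q_k+\sum_{j\in F}x_jp_{jk}$ and $b_k=1+\sum_{j\in F}b_jp_{jk}$ give instead
$$
\frac{x_k}{b_k}\leq\frac{s_k}{b_k}+\Big(1-\frac1{b_k}\Big)x^*\,.
$$
Let $V=\sum_{k\in F}e^{ax_k/b_k}$, where $0<a\leq\min(\vartheta/4,\delta/2)$. By Taylor's theorem,
$$
Le^{ax_k/b_k}\leq\left(aLx_k/b_k+Ca^2\right)e^{ax_k/b_k}\,.
$$
Fixing $a$ sufficiently small, the last three displays give $LV\leq(-c+Ce^{-c|q_F|})V$. Hence there is $n_1$ such that
\begin{equation}\label{eq:lyap}
LV\leq-cV\qquad\mbox{outside }\Sigma=\{q:|q_F|\leq n_1\}\,.
\end{equation}
The numbers $a$, $c$ and $n_1$ here do not depend on the choice of $\delta'\leq\delta/2$.

Define $\omega=V^{-2}\pi_B$. The function $\log V$ depends only on $q_F$ and is $a$-Lipschitz, and $e^{c|q_F|}\leq V\leq Je^{a|q_F|}$. With (\ref{eq:geo}), this gives (i) and (ii). By (i), unit shifts and $L$ are bounded operators on $L^2(\omega)$, with norms at most $C$.

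\medskip\noindent\emph{Step 2: an estimate outside $\Sigma$.} Let $K_t(q,q')$ be the transition function of the exponential network killed on entering $\Sigma$. By (\ref{eq:lyap}), $K_tV\leq e^{-ct}V$. Jumps have bounded rate and length at most two, so also $K_t(q,q')\leq e^{Ct-2|q-q'|}$. Therefore
$$
K_t(q,q')\frac{V(q')}{V(q)}\leq\min\left\{e^{-ct},e^{Ct-|q-q'|}\right\}\leq e^{-c_1t-c_1|q-q'|}\,,
$$
where the last step takes a weighted geometric mean, and $c_1>0$ does not depend on $\delta'$. Now fix $\delta'$ so that also $-\log(1-\delta')\leq c_1$, for each of the finitely many possible sets $F$. Then
$$
K_t(q,q')\sqrt{\omega(q)/\omega(q')}\leq Ce^{-c_1t-c_1|q-q'|/2}\,.
$$
By Young's inequality, $K_t$ has norm at most $Ce^{-c_1t}$ on $L^2(\omega)$. So $\int_0^\infty e^{-\beta t}K_t\,dt$ has norm at most $C$. This operator inverts $I_{\Sigma^c}(\beta-L)$ on functions vanishing on $\Sigma$. For $f\in L^2(\omega)$ we have $(\beta-L)(fI_{\Sigma^c})=(\beta-L)f+L(fI_\Sigma)$ outside $\Sigma$, and hence
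\begin{equation}\label{eq:outside}
\|f\|_\omega\leq C\|(\beta-L)f\|_\omega+C\|fI_\Sigma\|_\omega\,.
\end{equation}

\medskip\noindent\emph{Step 3: proof of (iii).} Put $H=\|(\beta-L)g\|_\omega$. Since $\pi\leq C\omega$, Theorem \ref{thm:factor} gives
\begin{equation}\label{eq:pibounds}
\beta\|g\|_\pi+\|Lg\|_\pi+\|\nabla^2g\|_\pi+\sum_k\|I_kZ_kg\|_\pi\leq CH\,.
\end{equation}
For a function $f$ write $f^0(q)=f(0,q_B)$. As $\pi_F(0)\geq c$ and $\sum_{q_F}(1+|q_F|)^2V^{-2}\leq C$,
\begin{equation}\label{eq:trace}
\|(1+|q_F|)f^0\|_\omega\leq C\|fI(q_F=0)\|_\pi\,.
\end{equation}
Let $\bar g=g^0+\sum_{j\in F}q_j(\nabla_jg)^0$ be the first-order expansion of $g$ in $q_F$. Then
$$
\nabla_k\bar g=(\nabla_kg)^0+r_k\,,\qquad\mbox{where }r_k=I(k\in B)\sum_{j\in F}q_j(\nabla_k\nabla_jg)^0\,.
$$
By (\ref{eq:pibounds}) and (\ref{eq:trace}), $\|r_k\|_\omega\leq CH$. Further, $\nabla_l\nabla_k\bar g=I(l\in B)(\nabla_l\nabla_kg)^0+\nabla_lr_k$, and (\ref{eq:gen}) gives
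\begin{multline*}
L\bar g(q)=(Lg)^0(q)-\sum_{k\in F}\mu_k(q_k\wedge s_k)(Z_kg)^0(q)\\
+\sum_k\alpha_kr_k(q)-\sum_k\mu_k(q_k\wedge s_k)(r-Pr)_k(q-e_k)\,.
\end{multline*}
For $k\in F$ we have $I_k=1$ on $\{q_F=0\}$. Thus (\ref{eq:pibounds}) and (\ref{eq:trace}) show that
\begin{equation}\label{eq:gbar}
\beta\|\bar g\|_\omega+\|\nabla^2\bar g\|_\omega+\|L\bar g\|_\omega\leq CH\,.
\end{equation}
At $q\in\Sigma$, the remainder $g-\bar g$ is a sum of at most $n_1^2$ second differences of $g$, evaluated at points of $\Sigma$ with the same $q_B$. On $\Sigma$ we have $\omega\leq\pi_B\leq C\pi$, so $\|(g-\bar g)I_\Sigma\|_\omega\leq CH$. Applying (\ref{eq:outside}) to $f=g-\bar g$ now gives $\|g-\bar g\|_\omega\leq CH$. Since difference operators are bounded on $L^2(\omega)$, this and (\ref{eq:gbar}) prove (iii).
\end{proof}

\subsection{A Stein identity for the network}

We return to general distributions and assume that $\Delta\leq1$. Attach a \emph{clock} to each server and to each external stream with $\alpha_k>0$, and let $n_0$ be the number of clocks. Clock $i$ uses its own sequence of i.i.d.\ intervals distributed as $T_i$, with mean $\tau_i$. The means lie in an interval $[\tau_-,\tau_+]\subset(0,\infty)$ determined by $P$, $\alpha$, the $s_k$ and $\rho_0$. By (\ref{eq:Delta}), $\E T_i^e\leq2\tau_i$, and so
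\begin{equation}\label{eq:second}
\E T_i^2\leq4\tau_i^2\,.
\end{equation}

Arrival clocks always run, and a server's clock runs while the server is busy. At the end of an interval the clock \emph{rings}, and $Q$ moves by an independent copy of a random vector $\xi_i$. For the arrival clock at $k$, $\xi_i=e_k$. For a server at $k$, $\xi_i=e_l-e_k$ with probability $p_{kl}$, where $e_0=0$. Simultaneous rings are processed one at a time in a fixed order, and idle servers are chosen in a fixed order.

We start with $Q(0)\sim\pi$, and with every running clock beginning a new interval at time $0$. Let $\cR(t)$ be the set of running clocks. For $i\in\cR(t)$, let $a_i(t)$ be the age of its current interval. For $A\subseteq\cR(t)$ write
$$
\phi_A(t)=\prod_{i\in A}\phi_{T_i}(a_i(t))\,.
$$

For a set $A$ of clocks, let $e_A\in\mathbb Z_+^J$ count the servers of each station that belong to $A$. For $q\geq e_A$ define, with the $\xi_i$ independent,
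$$
D_Ag(q)=\sum_{A'\subseteq A}(-1)^{|A'|}\,\E g\Big(q+\sum_{i\in A'}\xi_i\Big)\,,
$$
and let $D_Ag(q)=0$ for other $q$. Thus $D_Ag(q)$ is obtained by applying $Z_k$ for each server of station $k$ in $A$, applying $-\nabla_k$ if the arrival clock at $k$ is in $A$, and evaluating at $q-e_A$. For a weight as in Lemma \ref{lem:weight}, it follows that
\begin{equation}\label{eq:DA}
\|D_Ag\|_\omega\leq C\|g\|_\omega\,,\qquad\mbox{and}\qquad\|D_Ag\|_\omega\leq C\|\nabla^2g\|_\omega\quad\mbox{if }|A|\geq2\,.
\end{equation}

The next lemma modifies $g(Q(t))$ using the residual times, so that its jumps have mean zero. This idea is used with exponential test functions in \cite{bdm17}, and to first order in \cite{bs}. A multilinear modification makes the cancellation exact for every bounded $g$.

\begin{lem}\label{lem:identity}
For bounded $g$, let $\Gamma(t)=\E\sum_{A\subseteq\cR(t)}\phi_A(t)D_Ag(Q(t))$. Then $\Gamma(0)=\pi(g)$, the function $\Gamma$ is locally absolutely continuous, and for almost every $t$
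$$
\Gamma'(t)=\E Lg(Q(t))-\E\sum_{\emptyset\neq A\subseteq\cR(t)}\phi_A(t)\sum_{i\in\cR(t)\setminus A}\tau_i^{-1}D_{A\cup\{i\}}g(Q(t))\,.
$$
\end{lem}

\begin{proof}
Let $R_i(t)$ be the residual time of a running clock $i$. Put $X_i=R_i/\tau_i-1$, $X_A=\prod_{i\in A}X_i$ and
$$
Y(t)=\sum_{A\subseteq\cR(t)}X_A(t)D_Ag(Q(t))\,.
$$
Between rings,
$$
Y'=-\sum_{A\subseteq\cR}X_A\sum_{i\in\cR\setminus A}\tau_i^{-1}D_{A\cup\{i\}}g(Q)\,,
$$
and the term with $A=\emptyset$ equals $Lg(Q)$.

Suppose that clock $i$ is about to ring, with queue lengths $q$ and running set $\cR$. Then $X_i=-1$, so
\begin{equation}\label{eq:before}
Y=\sum_{A\subseteq\cR\setminus\{i\}}X_A\left(D_Ag(q)-D_{A\cup\{i\}}g(q)\right)=\sum_{A\subseteq\cR\setminus\{i\}}X_A\,\E D_Ag(q+\xi_i)\,.
\end{equation}
After the ring, the running clocks are those of $\cR\setminus\{i\}$, with unchanged residual times, together with any clocks that begin a new interval. Given the past and the displacement, the latter contribute independent factors $X_{i'}$ of mean zero. So the conditional mean of $Y$ after the ring is again (\ref{eq:before}), and each jump of $Y$ has conditional mean zero.

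The jumps may be summed under the expectation. Indeed, let $N_i$ be the number of intervals that clock $i$ would begin in $[0,t]$ if it always ran, and let $T_i^*$ be their total length. On $[0,t]$ there are at most $\sum_iN_i$ rings, and $|Y|$ and $|Y'|$ are at most $C\sup|g|\prod_i(1+T_i^*)$. Both bounds are square integrable, by (\ref{eq:second}) and the independence of the clocks. Hence $\E Y(t)=\E Y(0)+\int_0^t\E Y'(u)\,du$.

Finally, condition on $Q(0)$ and on the rings and displacements up to time $t$. The residual times of the running clocks are then independent, with means $m_{T_i}(a_i(t))$. So $X_A(t)$ may be replaced by $\phi_A(t)$ in each expectation. As $\phi_{T_i}(0)=0$, we have $\Gamma(0)=\pi(g)$.
\end{proof}

\subsection{Bounding the perturbation}

Fix $\vartheta\in(0,1/32]$ so small that
$$
\zeta:=8n_0\vartheta/\tau_-\leq\min\{1/2,\theta/\tau_+\}\,,
$$
and let $\omega$ be given by Lemma \ref{lem:weight}. The norm dual to $\|\cdot\|_\omega$ is given by $\|f\|_*^2=\sum_qf(q)^2/\omega(q)$. By (ii), $\|\pi\|_*\leq C$ and $\sum_q|f(q)|\leq C\|f\|_*$. By (i), translation by $d\in\mathbb Z^J$ has $\|\cdot\|_*$-norm at most $Ce^{\vartheta|d|/4}$. Summing over $d$ gives
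\begin{equation}\label{eq:conv}
\|\mathcal Sf\|_*\leq C\|f\|_*\,,\qquad\mbox{where }\mathcal Sf(q)=\sum_{q'}e^{-\vartheta|q-q'|/2}f(q')\,.
\end{equation}

Let $\beta\in(0,1]$, and let $\chi:[0,\infty)\to(0,1]$ be nonincreasing. Define
\begin{align*}
\nu(q)&=\beta\int_0^\infty\chi(t)\,\Pp(Q(t)=q)\,dt\,,\\
\sigma(q)&=\beta\int_0^\infty\chi(t)\,\E\Big[I(Q(t)=q)\sum_{\emptyset\neq A\subseteq\cR(t)}|\phi_A(t)|\Big]dt\,.
\end{align*}

\begin{lem}\label{lem:age}
We have $\|\mathcal L(Q(t))\|_*\leq Ce^{t/2}$ and $\|\sigma\|_*\leq C\Delta(\|\nu\|_*+1)$, with $C$ independent of $\beta$ and $\chi$.
\end{lem}

\begin{proof}
For i.i.d.\ copies $T_{i,1},T_{i,2},\ldots$ of $T_i$, let $N_i(t)=\min\{n:T_{i,1}+\cdots+T_{i,n}>t\}$. By (\ref{eq:second}), for $0\leq x\leq1/4$,
$$
\E e^{-xT_i/\tau_i}\leq1-x+2x^2\leq e^{-x/2}\,.
$$
Taking $x=8\vartheta$ gives
\begin{equation}\label{eq:count}
\Pp(N_i(t)\geq n)\leq e^{8\vartheta t/\tau_--4\vartheta(n-1)}\,,\qquad\E e^{3\vartheta N_i(t)}\leq Ce^{8\vartheta t/\tau_-}\,.
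\end{equation}
Each ring moves $Q$ by at most two. Counting intervals from time $0$, we thus have $|Q(t)-Q(0)|\leq2\sum_iN_i(t)$. Hence $\mathcal L(Q(t))\leq Ce^{\zeta t}\mathcal S\pi$, and the first claim follows from (\ref{eq:conv}).

For the second, put
$$
\phi^*_{i,n}=\sup_{0\leq a<T_{i,n}}|\phi_{T_i}(a)|\,,\qquad
\Lambda_i(t)=e^{\vartheta N_i(t)}\Big(1+\sum_{n\leq N_i(t)}\phi^*_{i,n}\Big)\,.
$$
The process $a\mapsto T_iI(T_i\leq a)+(a+m_{T_i}(a))I(T_i>a)$ is a martingale with terminal value $T_i$. So Doob's inequality and (\ref{eq:second}) give $\E(\phi^*_{i,n})^2\leq25$. We have $e^{\vartheta N}I(N\geq n)\leq e^{3\vartheta N/2-\vartheta n/2}$. The Cauchy--Schwarz inequality and (\ref{eq:count}) therefore give
\begin{equation}\label{eq:Lambda}
\E\Lambda_i(t)\leq Ce^{8\vartheta t/\tau_-}\,.
\end{equation}

Set $Q(u)=Q(0)$ and $\chi(u)=1$ for $-1\leq u<0$. For a fixed $u\geq-1$, now let $T_{i,1},T_{i,2},\ldots$ be the intervals of clock $i$ that have not begun by time $u$, and define $N_i$ and $\Lambda_i$ from them. These sequences are i.i.d., and are independent of each other and of $Q(u)$.

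Consider a time $t$ and a nonempty $A\subseteq\cR(t)$. Let $i\in A$ have the greatest age $a$, and let $u\in[t-a-1,t-a)$. The current interval of $i$ is its $n$th after time $u$, for some $n\leq N_i(1)$, and $i$ rings at most $n$ times in $(u,t]$. Every other clock $i'$ rings at most $N_{i'}(1+a)$ times in $(u,t]$. If $i'\in A$, then by the choice of $i$ its current interval also began after $u$, and so it is one of the first $N_{i'}(1+a)$ such intervals. It follows that
$$
I(Q(t)=q)\,|\phi_A(t)|\leq e^{-\vartheta|q-Q(u)|/2}\,e^{\vartheta n}|\phi_{T_i}(a)|\prod_{i'\neq i}\Lambda_{i'}(1+a)\,.
$$
Use $\chi(t)\leq\chi(u)$ and average over the unit range of $u$. Then integrate over $a$, and sum over all intervals of all clocks and over the at most $2^{n_0}$ sets $A$. We obtain
$$
\sigma(q)\leq2^{n_0}\beta\int_{-1}^\infty\chi(u)\,\E\left[e^{-\vartheta|q-Q(u)|/2}\,\Xi_u\right]du\,,
$$
where
$$
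\Xi_u=\sum_i\sum_{n\geq1}I(N_i(1)\geq n)\,e^{\vartheta n}\int_0^{T_{i,n}}|\phi_{T_i}(a)|\prod_{i'\neq i}\Lambda_{i'}(1+a)\,da\,.
$$
The variable $\Xi_u$ is independent of $Q(u)$. Also, the event $\{N_i(1)\geq n\}$, the variable $T_{i,n}$ and the processes $\Lambda_{i'}$ for $i'\neq i$ are mutually independent. By (\ref{eq:count}), (\ref{eq:Lambda}) and $\zeta\leq\theta/\tau_i$,
$$
\E\,\Xi_u\leq C\sum_i\int_0^\infty\Pp(T_i>a)|\phi_{T_i}(a)|e^{\zeta a}\,da\leq C\Delta\,.
$$
Thus $\sigma\leq C\Delta\,\mathcal S(\nu+\beta\pi)$, and (\ref{eq:conv}) completes the proof.
\end{proof}

\subsection{Completion of the proof}

Let $\kappa\in[0,1)$, and take $\chi(t)=\exp(-\int_0^t\tilde\beta(u)\,du)$, where $\tilde\beta$ is piecewise constant with $(1-\kappa)\beta\leq\tilde\beta\leq\beta$. Suppose for the moment that $\|\nu\|_*<\infty$.

For finitely supported $h$, let $g=\int_0^\infty e^{-\beta t}e^{tL}h\,dt$. This is a bounded solution of the Stein equation $(\beta-L)g=h$, and $\pi(h)=\beta\pi(g)$. By Lemma \ref{lem:age}, both $\nu$ and $\sigma$ have finite mass, so $\chi\Gamma$ and $\chi\Gamma'$ are integrable. Hence
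$$
\pi(g)+\int_0^\infty\chi\,(\Gamma'-\tilde\beta\Gamma)\,dt=0\,.
$$
Multiply by $\beta$ and apply Lemma \ref{lem:identity}. The terms with $A=\emptyset$ contribute $Lg-\tilde\beta g=-h+(\beta-\tilde\beta)g$. Therefore
$$
|\nu(h)-\pi(h)|\leq\kappa\beta\,\nu(|g|)+C\sigma\Big(\beta\sum_{|A|\geq1}|D_Ag|+\sum_{|A|\geq2}|D_Ag|\Big)\,.
$$
By (\ref{eq:DA}) and Lemma \ref{lem:weight}(iii), the right-hand side is at most $C(\kappa\|\nu\|_*+\|\sigma\|_*)\|h\|_\omega$. Take the supremum over $h$ and use Lemma \ref{lem:age}. We find $C_0\geq1$, independent of $\beta$, $\kappa$ and $\tilde\beta$, such that
\begin{equation}\label{eq:self}
\|\nu-\pi\|_*\leq C_0\kappa\|\nu\|_*+C_0\Delta(\|\nu\|_*+1)\,.
\end{equation}
Put $\kappa_0=1/(4C_0)$ and assume that $\Delta\leq\kappa_0$. For $\kappa\leq\kappa_0$, (\ref{eq:self}) shows that
\begin{equation}\label{eq:apriori}
\|\nu\|_*<\infty\qquad\mbox{implies}\qquad\|\nu\|_*\leq2\|\pi\|_*+1\,.
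\end{equation}

It remains to establish finiteness. Write $\nu_\beta$ for $\nu$ when $\chi(t)=e^{-\beta t}$. By the first part of Lemma \ref{lem:age}, $\|\nu_1\|_*<\infty$. Suppose that $\|\nu_\beta\|_*<\infty$, and let $\tilde\beta$ equal $(1-\kappa_0)\beta$ on $[0,T]$ and $\beta$ afterwards. Then $\nu\leq e^T\nu_\beta$, so (\ref{eq:apriori}) bounds $\|\nu\|_*$ uniformly in $T$. As $T\to\infty$, $\nu$ increases to $(1-\kappa_0)^{-1}\nu_{(1-\kappa_0)\beta}$, which thus has finite norm. By induction, $\|\nu_\beta\|_*<\infty$ for $\beta=(1-\kappa_0)^n$ and every $n\geq0$.

For these values of $\beta$, (\ref{eq:self}) with $\kappa=0$ and (\ref{eq:apriori}) give $\|\nu_\beta-\pi\|_*\leq C\Delta$. Ces\`aro convergence implies Abel convergence, so $\nu_\beta(q)\to\Pp(W=q)$ as $\beta\downarrow0$. By Fatou's lemma,
\begin{equation}\label{eq:final}
\|\mathcal L(W)-\pi\|_*\leq C\Delta\,.
\end{equation}
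The Cauchy--Schwarz inequality and Lemma \ref{lem:weight}(ii) now give (\ref{eq:main2}), and hence (\ref{eq:main}), when $\Delta\leq\kappa_0$. When $\Delta>\kappa_0$, (\ref{eq:main}) holds with any $C\geq1/\kappa_0$. This proves Theorem \ref{thm:main}.\hfill$\Box$

\section{A further result and some limitations}\label{sec:further}

When every station is heavily loaded, the proof controls the $\chi^2$ distance.

\begin{cor}
Fix $P$, $\alpha$, the $s_k$ and $\theta>0$. There are $\rho_1<1$ and $C,c>0$ such that, if all loads lie in $[\rho_1,1)$ and $\Delta\leq c$, then
$$
\sum_q\frac{(\Pp(W=q)-\pi(q))^2}{\pi(q)}\leq C\Delta^2\,.
$$
\end{cor}

\begin{proof}
Take $\rho_0=1/2$, choose $\vartheta$ as above, and let $\rho_1=e^{-\vartheta/2}$. For loads in $[\rho_1,1)$, the weight $\omega=\pi$ satisfies (i)--(iii) of Lemma \ref{lem:weight}, by (\ref{eq:geo}) and Theorem \ref{thm:factor}. The claim is then (\ref{eq:final}).
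\end{proof}

Under these conditions $|\Pp(W\in E)-\pi(E)|\leq C\Delta\sqrt{\pi(E)}$ for every set $E$, so the error bound improves for rare events such as overflows.

We have not evaluated the constants. They must grow with the size of the network, as many independent copies of one non-exponential M/G/1 queue show. We have not proved Corollary \ref{cor:nbue} with $\gamma=1$, although (\ref{eq:daly}) gives this for the M/G/1 queue with NBUE service and Corollary \ref{cor:fr} gives it for gamma networks. Theorem \ref{thm:factor} needs no lower bound on the loads, but the later steps use one, and we do not know whether it can be removed from Theorem \ref{thm:main}. Finally, finiteness of $\Delta_\theta$ forces exponentially decaying tails, so heavy-tailed times are not covered.

\end{document}
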